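# Monotone Consensus+Innovations Needs $N$ Mixing Times to Find a Unique Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast a *consensus+innovations* protocol can find the median of an odd number $N$ of values over an i.i.d. random network. We allow any odd monotone innovation function and any gain schedule that keeps the update monotone. On every such network, reducing the error by a factor $\epsilon\le 1/16$ takes $\Omega(N t_{\rm mix}\log(1/\epsilon))$ steps in the worst case, where $t_{\rm mix}$ is the total variation mixing time of the mean network. With exact observations, a geometrically decaying clipping threshold attains this bound on every connected static graph. On a path, the optimal time per factor $e$ of accuracy is $(1+o(1))N^3/4$. On random networks the bound is attained up to a logarithmic factor. This factor is necessary for some correlated outages, and it disappears for independent dropouts on graphs whose maximum degree or mixing time exceeds a polylogarithmic threshold.

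## I. Introduction

Networked agents often prefer the median of their data to the mean, because a minority of outliers cannot move it far. Yu, Chen and Kar [1] proposed DMED, a consensus+innovations protocol [2] with clipped innovations, for finding the median over a random network. They state an almost sure polynomial convergence rate whose exponent does not involve the network. Their experiments suggest that a larger algebraic connectivity $\lambda_2$ and fewer link dropouts speed up convergence, and they leave this effect unanalyzed.

We ask how far such a protocol can be improved on a given network. The obstruction is specific to the median. Almost half of the agents pull in each direction, so the network average moves under the net pull of a single agent. The disagreement, however, is driven by all $N$ pulls. If the pulls are made stronger, some agents in the majority are held near their own values and stop pulling, and the majority is lost.

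We prove the following, for odd $N$ and the monotone protocols of Section II. The upper bounds assume exact observations and gains tuned to the law of the network.

1. On every i.i.d. network, one instance forces every protocol to take $\Omega(Nt_{\rm mix}\log(1/\epsilon))$ steps.
2. On every connected static graph, DMED with a geometric threshold matches this bound. For prescribed caps on the gains we find the optimal linear rate exactly.
3. On random networks the bound is tight up to a logarithmic factor, and up to a constant for a large class of dropout models.
4. Two networks with the same mean Laplacian can have convergence times of order $N$ and $N\log N$.

Geometric steps for sharp minima go back to Shor and Goffin [3]. The closest upper bound we know is that of Chen, Garcia and Shahrampour [4], who use such steps to prove local linear convergence of a distributed subgradient method. Network lower bounds are known for dual averaging, in terms of the spectral gap [5], and for the subgradient method with step $1/\sqrt t$ on a particular graph [6]. They are also known for black-box optimization in high dimension on specially chosen graphs [7]. In contrast, our bound concerns a scalar problem, holds on every network and for all monotone schedules, and has an additional factor $N$. It does not apply to algorithms with a different structure, such as gossip-based selection [8], [9] or methods with momentum or dual variables [10], [11].

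Section II formulates the problem, Section III states the results, Section IV proves them, and Section V gives examples.

*Notation:* We write $N=2M+1\ge3$. The vector $\mathbf 1$ has all entries one, $\mathbf 1_A$ is the indicator of $A\subset[N]$, and $e_n=\mathbf 1_{\{n\}}$. The projection of $f$ onto $\mathbf 1^\perp$ is $f^\perp$, and $\dagger$ denotes the pseudoinverse. Inequalities, minima and scalar functions act on vectors entrywise. The set $\mathcal S$ consists of the vectors $\mathbf 1_A-\mathbf 1_B$ with $|A|=M+1$ and $B=[N]\setminus A$. The symbol $\asymp$ means equality up to absolute constant factors.

## II. Problem formulation

Agent $n$ has a value $\theta_n$ and a local estimate $\bar\theta_n(t)$ of it. The values are distinct and have median $\theta^*$. With $L(t)$ the Laplacian of the communication graph at time $t$, the agents run
$$x(t+1)=W_tx(t)-\phi_t\big(x(t)-\bar\theta(t)\big),\qquad W_t=I-\beta_tL(t).\tag{1}$$

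**Assumption 1.** The $L(t)$ are i.i.d. Laplacians of simple undirected graphs. The second smallest eigenvalue $\lambda_2$ of their mean $\bar L$ is positive.

Let $\Delta$ be the least integer that is at least $2$ and bounds all degrees almost surely.

**Assumption 2.** The sequences $\beta_t\ge0$ and $\phi_t:\mathbb R\to\mathbb R$ are deterministic. Each $\phi_t$ is odd, nondecreasing and $\alpha_t$-Lipschitz, and $\alpha_t+\Delta\beta_t\le1$.

Both assumptions hold throughout, and a *protocol* is any such choice of $(\beta_t,\phi_t)$. DMED is the case
$$\phi_t(u)=\alpha_t\max\{-\gamma_t,\min\{u,\gamma_t\}\},\tag{2}$$
with polynomially decaying $\alpha_t,\beta_t,\gamma_t$. It satisfies Assumption 2 from some time on, and from the start if $\alpha_0+\Delta\beta_0\le1$.

Let $\mathrm{err}(t)=\|x(t)-\theta^*\mathbf 1\|_\infty$. An *instance* is a pair $(\theta,x(0))$ with $\mathrm{err}(0)\le1$. The spread of the values is unrestricted. We take observations to be exact, so $\bar\theta(t)=\theta$. The *convergence time* $T(\epsilon)$ is the least $t$ for which some protocol achieves $\mathbb P(\mathrm{err}(t)\le\epsilon)\ge1/2$ on every instance. The protocol may depend on $\epsilon$ and on the law of the network.

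**Remark.** Exact observations are a special case of the model of [1], so our lower bounds apply to that model. Conversely, suppose $\|\bar\theta(t)-\theta\|_\infty\le\epsilon$ whenever $\phi_t\ne0$. By Lemma 1 below, the trajectory then stays within $\epsilon$ of the exact one. Sample means converge almost surely in the model of [1]. Our upper bounds therefore carry over, with error $2\epsilon$ and an arbitrarily small loss of probability, after an initial wait that does not depend on the graph.

The relevant network parameter is the largest steady disagreement caused by a balanced unit input. For a symmetric matrix $Q$ with $Q\mathbf 1=0$, put
$$\|Q\|_*=\max\{\|Qf\|_\infty:\ f\perp\mathbf 1,\ \|f\|_\infty\le1\},\qquad \chi=\|\bar L^\dagger\|_*.$$
Since $\|\cdot\|_*$ is an operator norm on $\mathbf 1^\perp$, we have $\chi\ge1/\lambda_2\ge1/(2\Delta)$.

Let $t_{\rm mix}$ be the total variation mixing time of the continuous-time chain with generator $-\bar L/\Delta$. Aldous [12], [13, Theorem 4.6] proved that the mixing time of a reversible chain is $\asymp\max_{i,k}\sum_j|Z_{ij}-Z_{kj}|$, where $Z$ is its fundamental matrix. Here $Z=\Delta\bar L^\dagger$. Its rows and columns sum to zero, so by (5) below this maximum lies between $\Delta\chi$ and $4\Delta\chi$. Hence
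$$t_{\rm mix}\asymp\Delta\chi .$$
We use this fact only to interpret the results.

## III. Algorithm and main results

All our upper bounds use *geometric DMED*, which is (1)–(2) with
$$\alpha_t=\alpha,\qquad\beta_t=\beta,\qquad\gamma_t=\gamma_0\rho^t.$$
We begin with the lower bound.

**Theorem 1.** *For every network there is a set $A$ of $M+1$ agents with the following property. Let $0<\epsilon\le1$ and $x(0)=\mathbf 1$. Let $\theta_n\in[0,\epsilon]$ for $n\in A$, and $\theta_n\ge3N^2\Delta\chi$ otherwise. Then every protocol satisfies, for all $t$,*
$$\mathbb P\big(\mathrm{err}(t)\le\epsilon\big)\le4\epsilon\exp\Big(\frac{12\,t}{N\Delta\chi}\Big).$$
*In particular, $T(\epsilon)\ge\frac1{12}N\Delta\chi\log\frac1{8\epsilon}$.*

The instance does not depend on the protocol, so tuning the gains to the data does not help. Rescaling the instance into $[0,1]$ changes $\epsilon$ by a factor $O(N^2\Delta\chi)$. The bound on the linear rate therefore also holds for bounded data.

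For a static graph with Laplacian $L$ and for $a\ge0$, let $\kappa_a$ be the smallest $\kappa\in(0,\lambda_2)$ such that
$$\min_{s\in\mathcal S}\ \min_n\ \big[(\kappa I-L)^{-1}s\big]_n=a.\tag{3}$$
Positivity of this resolvent for small $\kappa$ is a discrete form of the anti-maximum principle of Clément and Peletier [14]. Let $E(t)$ be the supremum of $\mathrm{err}(t)$ over all instances.

**Theorem 2.** *On a connected static graph, $\kappa_a$ exists and*
$$(N-2)\chi\le\kappa_a^{-1}-Na\le(N+3)\chi.\tag{4}$$

*(i) Every protocol with $a\alpha_t\le\beta_t$ for all $t$ has $E(t)\ge\prod_{k<t}(1-\beta_k\kappa_a)$. For $a=0$ this covers all protocols.*

*(ii) Let $\alpha,\beta>0$, $\alpha+\Delta\beta\le1$ and $a=\beta/\alpha$. Geometric DMED with $\gamma_0=1$ and $\rho=1-\beta\kappa_a$ has $E(t)\le(1+4\chi/a)\rho^t$.*

*(iii) For $0<\epsilon<1$,*
$$\big((N-2)\Delta\chi-1\big)\log\tfrac1\epsilon\le T(\epsilon)\le\big\lceil9N\Delta\chi\log\tfrac5\epsilon\big\rceil,$$
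*and $\limsup_{\epsilon\to0}T(\epsilon)/\log\frac1\epsilon\le(N+3)(1+\sqrt{\Delta\chi})^2$.*

By (i) and (ii), $1-\beta\kappa_{\beta/\alpha}$ is exactly the best worst-case linear rate among protocols with $\beta_t\le\beta$ and $\alpha_t\le(\alpha/\beta)\beta_t$. This class contains every schedule of [1] with $\alpha_0=\alpha$ and $\beta_0=\beta$. By (iii), the optimal time per factor $e$ over all protocols is $(1+o(1))N\Delta\chi$ along any sequence of graphs with $t_{\rm mix}\to\infty$.

We next turn to random networks. In the *dropout model*, each edge of a connected graph $G$ is present independently with probability $q>0$. Then $\chi=\chi_G/q$, where $\chi_G$ is the parameter of the static graph $G$.

**Theorem 3.** *Let $0<\epsilon\le1/16$ and $\Lambda=\log(N\Delta\chi\log\frac1\epsilon)$. With an absolute constant $C$, geometric DMED achieves*
$$T(\epsilon)\le CN(\Delta\chi+K)\log\tfrac1\epsilon,$$
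*where we may take*

*(a) $K=\Delta\Lambda/\lambda_2$ on every network;*

*(b) $K=\chi\Lambda$ if the links are mutually independent;*

*(c) $K=\Delta\Lambda^7/q$ in the dropout model.*

Since $1/\lambda_2\le\chi$, Theorem 1 is always tight up to a factor $O(\Lambda)$. In the dropout model, which is the one simulated in [1], we obtain
$$T(\epsilon)\asymp\frac{N\Delta\chi_G}{q}\log\frac1\epsilon\qquad\text{if }\Delta\ge\Lambda\text{ or }\chi_G\ge\Lambda^7 .$$
For general networks the logarithmic factor cannot be removed.

**Theorem 4.** *Let each edge of the complete graph be present with probability $1/2$, and let $N$ be large. If the edges are independent, then $T(1/16)\asymp N$. If they are all present or all absent together, then $T(1/16)\asymp N\log N$.*

These two networks have the same $\bar L$ and the same $\Delta$.

## IV. Proof of Theorems 1–4

Lemmas 1–3 compare (1) with simpler processes. The lower bounds then rest on weighting the agents so that the majority's extra vote cancels, while the consensus step changes the weighted sum only slowly. Lemmas 4 and 5 provide what is needed to construct such weights. Lemmas 6 and 7 control the effect of link failures in the upper bounds.

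**Lemma 1.** *The map $F_t(x,\theta)=W_tx-\phi_t(x-\theta)$ is nondecreasing in $x$ and in $\theta$, and $F_t(x+c\mathbf 1,\theta+c\mathbf 1)=F_t(x,\theta)+c\mathbf 1$.*

*Proof.* The matrix $W_t$ is symmetric and stochastic, with diagonal entries at least $1-\Delta\beta_t\ge\alpha_t$. The function $\phi_t$ is nondecreasing and $\alpha_t$-Lipschitz. Both claims follow. ∎

Given a set $A$ of $M+1$ agents, its complement $B$, and $R\ge1$, define
$$y(0)=\mathbf 1,\qquad y(t+1)=\min\{F_t(y(t),2R\mathbf 1_B),\ R\}.$$
Lemma 1 and $F_t(0,0)=0$ give $0\le y(t)\le R$.

**Lemma 2.** *(i) Let $0<\eta\le1$ and $x(0)=\mathbf 1$. If $\theta_n\in[0,\eta]$ on $A$ and $\theta_n\ge2R$ on $B$, then $\mathrm{err}(0)\le1$ and $\mathrm{err}(t)\ge\max_ny_n(t)-\eta$.*

*(ii) Let $h\ge0$ be a nonzero vector with smallest positive entry $h_*$. Suppose that $o\in A$, $0\le a\le h_o$ and $h^\top(\mathbf 1_A-\mathbf 1_B)\le a$. Then*
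$$h^\top y(t+1)\ge\min\{h^\top W_ty(t)-a\alpha_ty_o(t),\ h_*R\}.$$

*Proof.* Part (i) holds because $\theta^*\in[0,\eta]$ and, by Lemma 1 and induction, $x(t)\ge y(t)$.

For (ii), let $g=\phi_t(R)\ge0$ and $y=y(t)$. We have $\phi_t(y_n)\le g$ on $A$ and $\phi_t(y_n-2R)\le-g$ on $B$. Hence
$$h^\top\phi_t(y-2R\mathbf 1_B)\le g\,(h^\top\mathbf 1_A-a)+a\phi_t(y_o)-g\,h^\top\mathbf 1_B\le a\alpha_ty_o.$$
This gives the first term of the minimum, unless the truncation at $R$ acts on a coordinate with $h_n>0$. In that case $h^\top y(t+1)\ge h_*R$. ∎

**Lemma 3.** *Run geometric DMED on any instance, and let $s\in\mathcal S$ equal $1$ exactly where $\theta_n\le\theta^*$. Let $w(0)\ge\mathbf 1$ and $w(k+1)=W_kw(k)-\alpha\gamma_ks$. If $w(k)\ge\gamma_k\mathbf 1$ for all $k<t$, then $x(t)\le\theta^*\mathbf 1+w(t)$.*

*Proof.* At the point $\theta^*\mathbf 1+w(k)$, the innovation (2) equals $\alpha\gamma_k$ where $s_n=1$, and is at least $-\alpha\gamma_k$ elsewhere. Thus $F_k(\theta^*\mathbf 1+w(k),\theta)\le\theta^*\mathbf 1+w(k+1)$. Now apply Lemma 1 inductively. ∎

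Applying Lemma 3 to $(-\theta,-x)$ bounds $x(t)$ from below in the same way.

For $0\le\kappa<\lambda_2$, let $Q_\kappa$ equal $(\bar L-\kappa I)^{-1}$ on $\mathbf 1^\perp$ and zero on $\mathbf 1$. Then $Q_0=\bar L^\dagger$.

**Lemma 4.** *Let $Q$ be symmetric with $Q\mathbf 1=0$, and let $m_n$ be the median of its $n$th row. Then*
$$\|Q\|_*=\max_n\sum_j|Q_{nj}-m_n|,\tag{5}$$
$$\big(1-\tfrac1N\big)\|Q\|_*\le\max_{s\in\mathcal S,\,n}(Qs)_n\le\max_{s\in\mathcal S}\|Qs\|_\infty\le\big(1+\tfrac1N\big)\|Q\|_*.\tag{6}$$
*Moreover,*
$$\big|\,\|Q_\kappa\|_*-\chi\,\big|\le\kappa\chi\|Q_\kappa\|_*.\tag{7}$$

*Proof.* For $f\perp\mathbf 1$ we have $(Qf)_n=\sum_j(Q_{nj}-m_n)f_j$. This is largest when $f$ is $1$ on the $M$ largest entries of the row, $-1$ on the $M$ smallest, and $0$ on the remaining one. That proves (5).

For $s\in\mathcal S$ we have $(Qs)_n=\sum_j(Q_{nj}-m_n)s_j+m_n$. Also $N|m_n|=|\sum_j(Q_{nj}-m_n)|\le\|Q\|_*$. This gives the upper bound in (6). For the lower bound, put $s=1$ on the $M+1$ largest entries of a row attaining (5).

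Finally, (7) follows from $Q_\kappa-Q_0=\kappa Q_0Q_\kappa$. ∎

**Lemma 5.** *There are a set $A$ of $M+1$ agents and a nonzero vector $h$ with entries in $\{0\}\cup[1/7,2]$ such that $h^\top(\mathbf 1_A-\mathbf 1_B)\le0$ and the following holds. For every protocol, every $t$, and every fixed $y\ge0$ with $h^\top y>0$, we have $h^\top W_ty>0$ and*
$$\mathbb E\,\frac{h^\top y}{h^\top W_ty}\le1+\frac{12\beta_t}{N\chi}.$$

*Proof.* *Step 1: construction.* Let row $o$ of $\bar L^\dagger$ attain (5), and put $z=\bar L^\dagger e_o-m_o\mathbf 1$. Then
$$\sum_n|z_n|=\chi,\qquad\bar Lz=e_o-\mathbf 1/N.$$
At a maximizer $n$ of $z$ we have $(\bar Lz)_n\ge0$, so $o$ is the only maximizer. Let $A$ index $M+1$ largest entries of $z$. Then $o\in A$, $z\ge0$ on $A$, and $z\le0$ on $B$.

Put $u=\mathbf 1+cz$ and
$$D(c)=\sum_n\Big|1-\frac1{u_n}\Big|=\sum_n\frac{c|z_n|}{u_n}.$$
Increase $c$ from zero, and stop as soon as $D(c)=1$ or $c=6/\chi$. Since $D(c)\le1$ and $c\chi\le6$, we have $1/2\le u_n\le7$ for all $n$.

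If $D(c)=1$, set $h_n=1/u_n$ for all $n$. Then $h^\top(\mathbf 1_A-\mathbf 1_B)=1-D(c)=0$.

If $D(c)<1$, set $h_o=0$ and $h_n=1/u_n$ for $n\ne o$. Then $h^\top\mathbf 1_A\le M\le h^\top\mathbf 1_B$. In this case $1>D(c)\ge6/u_o$, so $cz_o>5$. As $c\sum_n|z_n|=6$, it follows that
$$u_o>6,\qquad u_n<2\quad(n\ne o).\tag{8}$$

*Step 2: a pointwise bound.* Write $W=W_t$. We claim that
$$(Wh)_n(Wu)_n\ge1\qquad\text{whenever }h_n>0.\tag{9}$$
If $D(c)=1$, this is the Cauchy–Schwarz inequality. Otherwise $n\ne o$, and $b:=W_{no}\le\beta_t\le1/2$. Let $\bar u=(1-b)^{-1}\sum_{j\ne o}W_{nj}u_j$. Jensen's inequality gives $(Wh)_n\ge(1-b)/\bar u$. By (8),
$$(Wu)_n=(1-b)\bar u+bu_o\ge(1+2b)\bar u.$$
Since $(1-b)(1+2b)\ge1$ for $0\le b\le1/2$, we obtain (9).

*Step 3: averaging.* Define the probability vector $\pi_n=h_ny_n/h^\top y$. By the symmetry of $W$, (9) and Jensen's inequality,
$$\frac{h^\top Wy}{h^\top y}\ge\sum_n\pi_n\frac{u_n}{(Wu)_n}\ge\Big(\sum_n\pi_n\frac{(Wu)_n}{u_n}\Big)^{-1}>0.$$
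Finally, $\mathbb E(Wu)_n=u_n-c\beta_t(\bar Lz)_n\le u_n+c\beta_t/N$. The claim follows from $u_n\ge1/2$ and $c\le6/\chi$. ∎

In the next two lemmas $\beta_t=\beta\in(0,1/(2\Delta)]$, so that $0\preceq W_t\preceq I$. We write $\bar W=I-\beta\bar L$. The first lemma is a Bernstein-type martingale bound.

**Lemma 6.** *Suppose the links are mutually independent. Let $\rho=1-\beta\kappa$ with $0<\kappa\le\lambda_2/72$. Let $\hat d(k)$ be a function of $L(0),\dots,L(k-1)$ with $\|\hat d(k)\|_\infty\le1$. Fix $0<\delta\le1$ and $f\perp\mathbf 1$ with $\|f\|_2\le\delta$. Then, for every $r$, the sum*
$$S_r(f)=\sum_{k<r}\rho^{k-r}f^\top\bar W^{\,r-1-k}(W_k-\bar W)\hat d(k)$$
*satisfies $\mathbb P(|S_r(f)|>1/2)\le2e^{-1/(80\beta\delta)}$.*

*Proof.* Put $f_k=\rho^{k-r}\bar W^{\,r-1-k}f$. Let $\xi_{ij}(k)$ be the indicator of link $ij$, with mean $q_{ij}$. Then
$$S_r(f)=\sum_{k<r}\sum_{i<j}b_{ijk}\,(\xi_{ij}(k)-q_{ij}),\qquad b_{ijk}=-\beta(f_{k,i}-f_{k,j})\big(\hat d_i(k)-\hat d_j(k)\big).$$
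We have $\rho\ge71/72$. For every nonzero eigenvalue $\lambda$ of $\bar L$ we also have $\rho-(1-\beta\lambda)\ge\frac{71}{72}\beta\lambda$. Hence $\|f_k\|_2\le\delta/\rho$ and $|b_{ijk}|\le3\beta\delta$. Moreover $\sum_{i<j}q_{ij}b_{ijk}^2\le4\beta^2f_k^\top\bar Lf_k$, and
$$4\beta^2\sum_{k<r}f_k^\top\bar Lf_k\le4\beta\delta^2\max_\lambda\frac{\beta\lambda}{\rho^2-(1-\beta\lambda)^2}\le5\beta\delta^2.$$

A Bernoulli variable $\xi$ with mean $q$ satisfies $\mathbb Ee^{x(\xi-q)}\le e^{qx^2}$ for $|x|\le1$. Conditioning successively in $k$ gives
$$\mathbb Ee^{\pm\vartheta S_r(f)}\le e^{5\vartheta^2\beta\delta^2}\qquad\text{for }\vartheta=\frac1{20\beta\delta}.$$
By Markov's inequality the probability in question is at most $2\exp\big(\frac1{80\beta}-\frac1{40\beta\delta}\big)$. This suffices because $\delta\le1$. ∎

Let $\Phi(t,r)=W_{t-1}\cdots W_r$. Part (i) of the next lemma is the usual mean square contraction of gossip, and part (ii) uses a standard Nash-type argument.

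**Lemma 7.** *Let $p$ be a given row of $\Phi(r+\ell,r)$.*

*(i) We have $\mathbb E\|p^\perp\|_2^2\le e^{-\beta\lambda_2\ell}$.*

*(ii) In the dropout model, if $k$ is a positive integer and $\ell\ge k\lceil16/(\beta q\delta^6)\rceil$, then $\mathbb P(\|p^\perp\|_2>\delta)\le2^{-k}$.*

*Proof.* The row arises from a coordinate vector $p_0$ by $\ell$ steps of the form $p_{j+1}=(I-\beta L_j)p_j$, where the $L_j$ are i.i.d. copies of $L(0)$. Each $p_j$ is a probability vector. Since $(I-\beta L_j)^2\preceq I-\beta L_j$,
$$\|p_{j+1}^\perp\|_2^2\le\|p_j^\perp\|_2^2-\beta p_j^\top L_jp_j.\tag{10}$$
Taking expectations proves (i).

For (ii), suppose $\|p_j^\perp\|_2>\delta$. The largest entry of $p_j$ is at least $\|p_j\|_2^2>\delta^2+1/N$. At most $2/\delta^2$ entries exceed $\delta^2/2+1/N$, and some entry does not. So $G$ contains a simple path of at most $2/\delta^2$ edges along which $p_j$ drops by at least $\delta^2/2$. The Cauchy–Schwarz inequality then gives $p_j^\top\bar Lp_j\ge q\delta^6/8$.

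By (10), from any starting probability vector, the expected time until $\|p_j^\perp\|_2\le\delta$ is at most $8/(\beta q\delta^6)$. The norm never increases afterwards. Apply Markov's inequality in each of $k$ consecutive blocks. ∎

### Proof of Theorem 1

Take $A$ and $h$ from Lemma 5. Let $R=\frac32N^2\Delta\chi$ and $\omega=12/(N\Delta\chi)$. Put
$$U_t=\frac{h^\top\mathbf 1}{h^\top y(t)},$$
so that $U_0=1$ and $\max_ny_n(t)\ge1/U_t$.

Apply Lemma 2(ii) with $a=0$. The vector $y(t)$ is independent of $W_t$, and $\beta_t\le1/\Delta$. Lemma 5 therefore shows that each $U_t$ is finite and that
$$\mathbb EU_{t+1}\le(1+\omega)\,\mathbb EU_t+\frac{14N}{R}\le(1+\omega)\,\mathbb EU_t+\omega.$$
Hence $\mathbb EU_t\le2e^{\omega t}$. By Lemma 2(i) with $\eta=\epsilon$, the event $\mathrm{err}(t)\le\epsilon$ forces $U_t\ge1/(2\epsilon)$. Markov's inequality completes the proof. ∎

### Proof of Theorem 2

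*Step 1: the threshold.* For $s\in\mathcal S$,
$$(\kappa I-L)^{-1}s=\frac{\mathbf 1}{N\kappa}-Q_\kappa s.$$
The left side of (3) thus equals $1/(N\kappa)-Y$, where $Y=\max_{s,n}(Q_\kappa s)_n$. It is continuous in $\kappa$ and tends to $+\infty$ as $\kappa\downarrow0$. It tends to $-\infty$ as $\kappa\uparrow\lambda_2$, by (6) and $\|Q_\kappa\|_*\ge1/(\lambda_2-\kappa)$. So $\kappa_a$ exists.

From now on let $\kappa=\kappa_a$, so that $NY=1/\kappa-Na$. By (6), $\kappa\|Q_\kappa\|_*\le1/(N-1)$. Then (7) gives
$$\frac{N-2}{N-1}\,\chi\le\|Q_\kappa\|_*\le\frac N{N-1}\,\chi.$$
Using (6) again, together with $N(N+1)/(N-1)\le N+3$, proves (4). It also shows that $\|Q_\kappa s\|_\infty\le2\chi$. Therefore
$$a\mathbf 1\le(\kappa I-L)^{-1}s\le(a+4\chi)\mathbf 1\qquad(s\in\mathcal S).\tag{11}$$

*Step 2: part (i).* Let the minimum in (3) be attained at $n=o$, and put $h=(\kappa I-L)^{-1}e_o$. By symmetry, $a=\min_{s\in\mathcal S}h^\top s$. Writing the entries of $h$ in increasing order, this reads
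$$a=h_{(1)}+\sum_{i=1}^M\big(h_{(1+i)}-h_{(M+1+i)}\big)\le h_{(1)}.$$
Thus $h\ge a\mathbf 1\ge0$.

Since $Lh=\kappa h-e_o$, we have $(Lh)_n\ge0$ for $n\ne o$. If such an $n$ minimizes $h$, so do all its neighbors. By connectivity, $o$ is a minimizer. We can therefore choose $A\ni o$ indexing $M+1$ smallest entries of $h$, and then $h^\top(\mathbf 1_A-\mathbf 1_B)=a$. Also, some $n\ne o$ has $h_n>0$, and there $\kappa h_n=(Lh)_n\le\Delta h_n$. So $\kappa\le\Delta$ and $1-\beta_t\kappa\ge0$.

Let $V_t=h^\top y(t)$ and $R=h^\top\mathbf 1/h_*$. We have
$$h^\top W_ty(t)-a\alpha_ty_o(t)=(1-\beta_t\kappa)V_t+(\beta_t-a\alpha_t)y_o(t).$$
Lemma 2(ii) now gives $V_{t+1}\ge\min\{(1-\beta_t\kappa)V_t,\,V_0\}$. By induction,
$$\max_ny_n(t)\ge V_t/V_0\ge\prod_{k<t}(1-\beta_k\kappa).$$
Apply Lemma 2(i) and let $\eta\downarrow0$.

*Step 3: part (ii).* Here $\rho>0$, because $\beta\kappa\le\beta\Delta<1$. Let $v=(\kappa I-L)^{-1}s$ and $w(t)=\rho^tv/a$. Since $Lv+s=\kappa v$ and $\alpha=\beta/a$, this sequence satisfies the recursion of Lemma 3. By (11),
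$$\gamma_t\mathbf 1\le w(t)\le(1+4\chi/a)\rho^t\mathbf 1.$$
Lemma 3, applied with both signs, proves (ii).

*Step 4: part (iii).* Part (i) with $a=0$ gives $E(t)\ge(1-\kappa_0/\Delta)^t$. Hence $T(\epsilon)\ge(\Delta/\kappa_0-1)\log(1/\epsilon)$, and (4) gives the lower bound.

For the upper bounds, take $\alpha=1/(1+a\Delta)$ and $\beta=a\alpha$ in (ii). By (4),
$$\frac1{\beta\kappa_a}\le\Big(\Delta+\frac1a\Big)\big((N+3)\chi+Na\big).$$
For $a=\chi$ this is at most $9N\Delta\chi$, and the prefactor in (ii) is $5$. For $a=\sqrt{\chi/\Delta}$ it is at most $(N+3)(1+\sqrt{\Delta\chi})^2$. ∎

### Proof of Theorem 3

*Step 1: the schedule.* We will choose $\beta\le1/(2\Delta)$ and an integer $\ell\ge\chi/\beta$. Given these, set
$$\alpha=\frac12,\quad\gamma_0=\frac1{6\ell},\quad\kappa=\frac1{24N\beta\ell},\quad\rho=1-\beta\kappa,\quad T=\Big\lceil24N\ell\log\frac3\epsilon\Big\rceil.$$
Then $\kappa\le1/(24N\chi)\le\lambda_2/72$. For $s$ as in Lemma 3, define vectors in $\mathbf 1^\perp$ by
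$$d(0)=-2N\kappa Q_\kappa s,\qquad\rho\,d(t+1)=W_td(t)-\frac{s^\perp}{12\ell}.\tag{12}$$
By (6) and (7), $\|d(0)\|_\infty\le\frac1{12}\cdot\frac43\cdot\frac{72}{71}<\frac18$.

The sequence $w(t)=\rho^t(2\cdot\mathbf 1+d(t))$ satisfies the recursion of Lemma 3. So if $\|d(t)\|_\infty\le1$ for all $t\le T$, then $x_n(T)-\theta^*\le3\rho^T\le\epsilon$ for every $n$. It suffices to show that this condition fails with probability at most $1/4$, since the other sign is symmetric.

*Step 2: the first failure.* We have $\rho^{-\ell}\le72/71$ and $\|s^\perp\|_\infty\le4/3$. Iterating (12) therefore gives
$$\|d(t)\|_\infty\le\tfrac{72}{71}\Big(\|\Phi(t,r)d(r)\|_\infty+\tfrac19\Big)\qquad(0\le t-r\le\ell).$$
Let $t$ be the first time with $\|d(t)\|_\infty>1$. Taking $r=0$ shows that $t>\ell$. Taking $r=t-\ell$ shows that some row $p$ of $\Phi(r+\ell,r)$ has $|p^\top d(r)|>3/4$. As $d(r)\perp\mathbf 1$ and $\|d(r)\|_\infty\le1$, this implies
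$$\sqrt N\,\|p^\perp\|_2>3/4.\tag{13}$$

There is a second consequence. The vector $d(0)$ is a fixed point of (12) with $\bar W$ in place of $W_t$, so
$$\rho\big(d(k+1)-d(0)\big)=\bar W\big(d(k)-d(0)\big)+(W_k-\bar W)d(k).$$
Let $\hat d(k)=d(k)$ if $\|d(k)\|_\infty\le1$, and $\hat d(k)=0$ otherwise. Before the first failure, $p^\top(d(r)-d(0))=S_r(p^\perp)$. Since $|p^\top d(0)|<1/8$, we get
$$|S_r(p^\perp)|>1/2.\tag{14}$$
The row $p$ is independent of $L(0),\dots,L(r-1)$, so Lemma 6 applies conditionally on $p$.

*Step 3: choice of parameters.* Let $C_0\ge2$ be a constant. Fix $r$ and the index of the row.

In case (a), take $\beta=1/(2\Delta)$ and $\ell=\lceil\chi/\beta+C_0\Lambda/(\beta\lambda_2)\rceil$. By Lemma 7(i), event (13) has probability at most $2Ne^{-C_0\Lambda}$.

In case (b), take $\beta=1/(2\Delta+80C_0\Lambda)$ and $\ell=\lceil\chi/\beta\rceil$. By Lemma 6 with $\delta=1$, event (14) has probability at most $2e^{-C_0\Lambda}$.

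In case (c), take $\beta=1/(2\Delta)$, $\delta=1/(80C_0\Lambda)$ and
$$\ell=\lceil\chi/\beta\rceil+\lceil2C_0\Lambda\rceil\,\big\lceil16/(\beta q\delta^6)\big\rceil.$$
By Lemmas 6 and 7(ii), event (14) has probability at most $3e^{-C_0\Lambda}$.

In every case, a union bound over $r$ and the rows bounds the failure probability by $2N^2Te^{-C_0\Lambda}$. We have $\Lambda\ge1$, and each of $N,\Delta,\chi,1/\lambda_2,\Lambda$ and $\log(1/\epsilon)$ is at most $e^\Lambda$. In case (c), so is $1/q\le2\Delta\chi$. Hence $2N^2T\le(C_0e^\Lambda)^{C_1}$ for an absolute constant $C_1$ that does not depend on $C_0$. A large enough absolute $C_0$ makes the failure probability at most $1/4$. Finally, $\ell=O(\Delta\chi+K)$ in each case. ∎

### Proof of Theorem 4

Both networks have $\Delta=N-1$, $\lambda_2=N/2$ and $\chi=2/N$. Theorems 1 and 3(b) settle the independent case, and Theorem 3(a) gives the upper bound in the correlated case. It remains to prove the lower bound in the correlated case.

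Take any protocol, any $A$ of size $M+1$, and $R=3$. By symmetry, $y(t)$ is constant on $A$ and constant on $B$. Put
$$m_t=\min\{\mathbf 1^\top y(t)/N,\ 1\},\qquad g_t=\phi_t(3)\le3.$$
As in Lemma 2, the innovations sum to at most $g_t$. If the truncation acts, it acts on at least $M$ agents, and then $m_{t+1}=1$ because $3M\ge N$. In either case
$$m_{t+1}\ge m_t-g_t/N.\tag{15}$$

Let $\ell=\lfloor\frac14\log_2N\rfloor$ and $t\le N\ell/12$. Divide $[0,t)$ into windows of length $\ell$, the last possibly shorter. Call a window *heavy* if the sum of the $g_k$ over it is at least $3$. This property is deterministic. By (15), all other windows together lower $m$ by at most $1/4+3/N$. Each heavy window lowers it by at most $3\ell/N$.

When the graph is empty, the common value of $y$ on $B$ rises by at least $g_k$ or reaches $3$. So a heavy window during which the graph stays empty ends with $m=1$. Each window is empty throughout with probability at least $N^{-1/4}$, independently of the others.

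Let $J=\lceil\sqrt N\rceil$. If there are at least $J$ heavy windows, then one of the last $J$ is empty throughout with probability at least $1-e^{-N^{1/4}}$, and we apply (15) from its end. If there are fewer than $J$, we apply (15) from $m_0=1$. Either way, with probability $1-o(1)$,
$$m_t\ge\frac34-\frac3N-\frac{3J\ell}N=\frac34-o(1).$$
By Lemma 2(i) with $\eta=1/16$, we then have $\mathrm{err}(t)>1/16$. Thus $T(1/16)>N\ell/12$ for large $N$. ∎

## V. Examples

*Path.* Let $z=L^\dagger e_o$, where by symmetry we may take $o\le M+1$. The difference $|z_j-z_{j+1}|$ equals $j/N$ for $j<o$ and $1-j/N$ for $j\ge o$. Hence
$$\sum_n|z_n-z_{M+1}|\le\sum_{j=1}^{N-1}\min\{j,N-j\}\Big(1-\frac jN\Big)=\frac{N^2-1}8.$$
Centering at the median of $z$ can only lower the left side. For $o=1$ the vector $z$ is monotone, so $z_{M+1}$ is its median and equality holds. By (5), $\chi=(N^2-1)/8$.

Theorem 2(iii) now gives an optimal time of $(1+o(1))N^3/4$ per factor $e$. The gains $\beta_t=\beta_0(t+1)^{-\tau_2}$ of [1] are slower. For fixed $\tau_2\in(0,1)$ and under Assumption 2, Theorem 2(i) shows that they need $\Omega(N^{3/(1-\tau_2)})$ steps merely to halve the worst-case error.

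*Other graphs.* Theorems 1 and 2, with standard mixing times [13], give the following orders for $\epsilon\le1/16$.

| Static graph | $\Delta/\lambda_2$ | $T(\epsilon)/\log(1/\epsilon)$ |
|---|---|---|
| Complete graph | $1$ | $N$ |
| Bounded-degree expander | $1$ | $N\log N$ |
| Square grid | $N$ | $N^2$ |
| Path | $N^2$ | $N^3$ |

The first two rows show that $N$ and the normalized spectral gap do not determine the worst-case linear rate. For linear average consensus, the gap does determine it.

*The role of Assumption 2.* Without the bound on $\beta_t$, a static network can average exactly in at most $N-1$ steps, by letting $\beta_t$ run through the reciprocals of the nonzero eigenvalues of $L$. Alternate this with single steps that have $\beta_t=0$, $\alpha_t=1$, and $\gamma_t$ equal to the current error bound. By the comparison used in Lemma 3, each round multiplies that bound by $1-1/N$. This takes $O(N^2\log(1/\epsilon))$ steps on a path, so the monotonicity condition cannot simply be dropped.

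## VI. Conclusion

For odd $N$, no monotone choice of gains or innovation functions lets a protocol of the form (1) find the median in fewer than order $N$ mixing times per factor $e$ of worst-case accuracy. With exact observations, DMED with constant gains and a geometric clipping threshold reaches this limit on every connected static graph. It comes within a logarithmic factor on every i.i.d. network that is connected on average.

Two cases remain open. One is even $N$, where the median is an interval. The other is whether independent dropouts cost more than a constant factor beyond the bound of Theorem 1 on sparse, rapidly mixing graphs.
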